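# A Planted-Clique Barrier to the Band Gap Gain in Uncalibrated Multiband Sensing at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiband sensing promises a delay accuracy set by the whole frequency aperture, but every band carries an unknown phase and timing offset. We study when this band gap gain can be obtained in polynomial time. We consider $M\to\infty$ non-overlapping bands and a growing number $K\le M^{1/16}$ of equally strong paths. Let $s$ be the signal-to-noise ratio (SNR) of one path in one band, let the timing offset spread over $L\le M^{9/10}/K^8$ resolution cells, and put $\mu^2=Ms^2/L$. For resolved paths with known coarse intervals, and band plans with a narrow main lobe, the gain becomes statistically available when $\mu^2$ reaches the order $(\ln M)/K$. A pairwise search obtains it at the order $\ln M$. Our main result is a reduction from planted clique, valid for arbitrary carriers of polynomial size. Under the partitioned planted clique hypothesis, if $\mu^2\le10^{-4}/\ln K$, no polynomial-time algorithm can distinguish the measurements from measurements whose carrier phases have been scrambled. If the hypothesis holds for $n$-vertex graphs of density $n^{-o(1)}$, this extends to all $\mu^2=o(\ln M)$, and the pairwise search is order-optimal. For a single narrow cluster of paths, the ordinary planted clique hypothesis gives a detection gap.

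**Index Terms**—Multiband sensing, phase distortion, statistical-computational gap, planted clique, average-case reduction.

## I. Introduction

A receiver with bandwidth $B$ resolves delays at the scale $1/B$. Several bands spread over an aperture $F\gg B$ offer the scale $1/F$, because the carrier phase of each path rotates from band to band. Two obstacles stand in the way. The likelihood oscillates rapidly, and the hardware adds an unknown phase and timing offset to every band.

Hu *et al.* [1] address these obstacles with two signal models. A *coarse* model absorbs the carrier phases into per-band gains and is used to confine each delay to an interval. A *refined* model restores the carrier phases and is used to search within the intervals. Their particle algorithm avoids a cost exponential in the number of paths, and it is guaranteed to reach a stationary point. This leaves a basic question open: when the refined model contains the band gap gain, can an efficient algorithm always extract it?

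Table I summarizes the closest work. The refined stage resembles multi-frequency synchronization and multi-reference alignment [4]–[7], for which we know of no earlier reduction from planted clique. Such reductions exist for sparse principal component analysis (PCA) [8], [12], where the difficulty is to find the coordinates that carry signal. Here the coarse stage has already revealed the occupied delay cells.

**Table I. Closest earlier results.**

| Topic | Result | Left open for the refined stage |
|---|---|---|
| Multiband limits [2], [3] | Cramér–Rao and Ziv–Zakai bounds | Computational cost |
| Synchronization and alignment [4]–[7] | Sample complexity, message passing, low-degree bounds | A reduction covering all efficient algorithms |
| Planted sparse structure [8]–[12] | Reductions from planted clique | Hardness when the occupied cells are known |

We answer the question in the negative, conditionally on planted clique, in the many-band regime of Assumption 1 below. The contributions are the following.

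- **Statistical threshold and a time–SNR tradeoff.** For resolved paths and a narrow main lobe, a joint search over $g$ paths obtains the gain in time $M^{O(g)}$ once $\mu^2\gtrsim(\ln M)/g$. No estimator succeeds below the order $(\ln M)/K$ (Theorem 1).
- **Indistinguishability of the two models.** We give an unconditional reduction that maps a random graph to the coarse model and a graph with a planted clique to the refined model (Theorem 3). Under the partitioned planted clique hypothesis, efficient estimators get no band gap gain for $\mu^2\le10^{-4}/\ln K$. Under its version for densities $n^{-o(1)}$, the polynomial-time threshold has order $\ln M$, a factor $K$ above the statistical one (Corollary 4).
- **A sequential sampler.** We turn one Gaussian vector with unknown mean into nearly independent measurements whose covariances depend on that mean differently in each band (Lemma 2). This lets a graph be hidden in the carrier phases.

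Section II sets up the models. Section III treats the group search, Section IV gives the reduction, and Section V concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|_F$ is the Frobenius norm and $|\cdot|$ the Euclidean norm. For sequences of matrices, $\langle U,W\rangle=\sum_m\operatorname{tr}(U_m^HW_m)$ and $\|W\|^2=\langle W,W\rangle$. TV is total variation distance and $D_{KL}$ is Kullback–Leibler divergence. The positive constants $c,C$ may change from line to line and depend only on the exponent $b$ in Assumption 1.

## II. System Model and Problem Formulation

### A. System Model

Each of $M$ bands has $N$ subcarriers. We normalize the subcarrier spacing to one, so that $B=N$ and delays lie in $[0,1)$. The carriers satisfy $f_{m+1}-f_m\ge B$. Let $a(\tau)=N^{-1/2}(e^{-j2\pi i\tau})_{0\le i<N}$. With equal path powers, the **refined model** of [1] reads

$$r_m=\sqrt s\,e^{j\phi_m}\sum_{k=1}^Ke^{j\beta_k}e^{-j2\pi f_m\tau_k}a(\tau_k+\delta_m)+w_m. \tag{1}$$

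Here $w_m\sim\mathcal{CN}(0,I)$, the phases $\phi_m,\beta_k$ are uniform, and the timing offsets $\delta_m$ share a known law. The delay $\tau_k$ is uniform on a known interval $I_k$ of length $\Delta$, which represents the output of a successful coarse stage. All these variables are independent. We write $u_k=(\tau_k,\beta_k)$.

In the **coarse model**, each path has its own gain in each band. We give these gains independent uniform phases $\psi_{k,m}$:

$$r_m=\sqrt s\sum_{k=1}^Ke^{j\psi_{k,m}}a(\tau_k+\delta_m)+w_m. \tag{2}$$

The carriers do not appear in (2), so it contains no band gap information.

### B. Second-Order Structure

Let $D(x)=a(0)^Ha(x)$, and let $\delta,\delta'$ be independent timing offsets. Define

$$\frac1L=\mathbb E|D(\delta-\delta')|^2,\qquad \kappa(x)=\big(L\,\mathbb E|D(x+\delta-\delta')|^2\big)^{1/2},$$

$$\mu^2=\frac{Ms^2}{L},\qquad A(t)=\frac1M\sum_me^{j2\pi f_mt}.$$

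With $\hat\nu(i)=\mathbb Ee^{-j2\pi i\delta}$, we have

$$\mathbb E|D(x+\delta-\delta')|^2=N^{-2}\sum_{i,i'}e^{-j2\pi(i-i')x}|\hat\nu(i-i')|^2 .$$

Hence $\kappa\le1$ and $1\le L\le N$. Perfect timing gives $L=1$, and completely unknown timing gives $L=N$.

For $u=(\tau,\beta)$ and $u'=(\tau',\beta')$, define the *atom* $\Phi(u,u')=(\Phi_m(u,u'))_{m\le M}$ by

$$\Phi_m(u,u')=\sqrt{L/M}\;e^{j(\beta-\beta')}e^{-j2\pi f_m(\tau-\tau')}\,\mathbb E\big[a(\tau+\delta)a(\tau'+\delta)^H\big].$$

Write $\Phi(\tau)=\Phi(u,u)$. The expectation has entries $N^{-1}e^{-j2\pi(i\tau-i'\tau')}\hat\nu(i-i')$, so

$$\|\Phi_m(u,u')\|_F=M^{-1/2},\qquad \|\Phi(\tau)-\Phi(\tau')\|\le2\pi B|\tau-\tau'|. \tag{3}$$

The Cauchy–Schwarz inequality over $(\delta,\delta')$ gives

$$|\langle\Phi(u_1,u_2),\Phi(u_3,u_4)\rangle|\le|A(\tau_1-\tau_2-\tau_3+\tau_4)|\,\kappa(\tau_1-\tau_3)\,\kappa(\tau_2-\tau_4). \tag{4}$$

Let $Y=(r_mr_m^H-I)_{m\le M}$. Given the path parameters,

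$$\mathbb EY=\mu\sum_{k,l}\Phi(u_k,u_l)\ \text{ under (1)},\qquad \mathbb EY=\mu\sum_k\Phi(\tau_k)\ \text{ under (2)}. \tag{5}$$

### C. Problem Formulation

The carrier rotation caused by a common shift of all delays is absorbed by the $\phi_m$. The band gap therefore helps only with delay differences. Define the aperture resolution

$$\varrho=\sup\{t\in[0,2\Delta]:|A(t)|>1/2\}.$$

An estimator receives the data and a uniformly random pair $k\ne l$, and returns $\hat t$. Its **lock rate** is $\mathbb P(|\hat t-(\tau_k-\tau_l)|\le\varrho)$ under (1).

**Assumption 1 (Regime).** $M\to\infty$, $K\to\infty$, $K\le M^{1/16}$, $K^8L\le M^{9/10}$ and $B\Delta\ge M^{-1/5}$. Also, $N$ and all $|f_m|$ are at most $M^b$ for a fixed $b$.

**Assumption 2 (Resolved paths and narrow main lobe).** $\varrho\le M^{-1/2}/B$, and for every $k$,

$$\sum_{l\ne k}\ \sup_{\tau\in I_k,\ \tau'\in I_l}\kappa(\tau-\tau')\le10^{-3}.$$

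For example, adjacent bands with $\Delta\le1/(4B)$ have $\varrho\le1/F$, where $F=MB$. Since $|D(x)|\le1/(2B\operatorname{dist}(x,\mathbb Z))$, the second condition holds when the circular gaps between intervals exceed the range of the timing offset by $C\sqrt L\ln K/B$.

We also consider the opposite situation, a **single cluster**, in which $I_1=\dots=I_K$ and $B\Delta\le M^{-1/10}$.

## III. Refined Estimation by Group Search

Fix a grid of $M^{O(1)}$ points in each $I_k\times[0,2\pi)$, fine enough that rounding to it moves any atom by at most $1/M$. For a group $\mathcal G$ of paths and a candidate $u'=(u'_k)_{k\in\mathcal G}$, put

$$W(u')=\sum_{k\ne l\in\mathcal G}\Phi(u'_k,u'_l).$$

> **Algorithm 1: Group search**
>
> 1. Extend $\{k,l\}$ to a uniformly random group $\mathcal G$ of $g$ paths.
> 2. Maximize $\langle W(u'),Y\rangle$ over the grid, breaking ties in a fixed order.
> 3. Return $\hat t=\tau'_k-\tau'_l$.

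The case $g=2$ is pairwise cross-correlation, and $g=K$ is exhaustive search. Subset searches give a similar interpolation in sparse PCA [13].

**Theorem 1 (Statistical threshold).** *Under Assumption 1 there are constants $C_1,c_1>0$ such that the following hold for large $M$.*

1. *Under Assumption 2, if $2\le g\le K$ and $\mu^2\ge C_1(\ln M)/g$, a lock rate of at least $0.9$ is achievable in time $M^{O(g)}$.*
2. *Under Assumption 2, if $\mu^2\le c_1(\ln M)/K$, every estimator has lock rate at most $0.1$.*
3. *For a single cluster, if $\mu^2\ge C_1(\ln M)/K$, an exhaustive test distinguishes (1) from (2) with error probability $o(1)$.*

The proof is in Appendix B.

## IV. Reduction from Planted Clique

### A. Hardness Hypotheses

The planted clique problem asks to distinguish the random graph $G(n,p)$ from the same graph with a clique added on $K$ uniformly random vertices. In the *partitioned* problem, the vertices are split into $K$ known equal parts, and the clique has one uniformly random vertex in each part.

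Each hypothesis below asserts that, for fixed $\epsilon>0$ and $K\le n^{1/2-\epsilon}$, every polynomial-time test has advantage $o(1)$.

- **H0:** the ordinary problem with $p=1/2$.
- **H1:** the partitioned problem with $p=1/2$, as conjectured by Brennan and Bresler [11].
- **H2:** the partitioned problem for every $p=n^{-o(1)}$ with $p\le1/2$.

H2 is stronger and less studied than H1. Its range cannot be enlarged to $p=n^{-c}$, where a search for cliques of constant size succeeds. Tests may be nonuniform, since the reduction receives the system parameters as advice. As in [10], we treat real arithmetic and Gaussian sampling as exact.

### B. A Sequential Sampler

For each $m$, let $Q_{m,1},\dots,Q_{m,d}$ be Hermitian $N\times N$ matrices. Define $x_m(r)\in\mathbb R^d$ and $\Sigma_m\in\mathbb R^{d\times d}$ by

$$x_m(r)_i=r^HQ_{m,i}r-\operatorname{tr}Q_{m,i},\qquad(\Sigma_m)_{ii'}=\operatorname{tr}(Q_{m,i}Q_{m,i'}).$$

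Then $\Sigma_m$ is the covariance of $x_m$ under $P_0=\mathcal{CN}(0,I)$. Put $Q_m(\theta)=\sum_i\theta_iQ_{m,i}$. When $\|Q_m(\theta)\|_F<1$, tilting $P_0$ by $\exp(\theta^Tx_m)$ gives

$$P_{m,\theta}=\mathcal{CN}\big(0,(I-Q_m(\theta))^{-1}\big).$$

> **Algorithm 2: Sequential sampler**
>
> **Input:** $S_0\in\mathbb R^d$. Set $V_0=I$.
>
> **For** $m=1,\dots,M$:
>
> 1. Set $V_m=V_{m-1}-\Sigma_m$, and let $\varphi_m$ be the density of $\mathcal N(0,V_m)$.
> 2. Draw $r_m$ from the law proportional to $\varphi_m(S_{m-1}-x_m(r))\,P_0(dr)$.
> 3. Set $S_m=S_{m-1}-x_m(r_m)$.

Each step produces one band and leaves a residual that is almost Gaussian and almost independent of that band. Recovering an experiment from its Gaussian limit is Le Cam's idea [14], and the error analysis uses Lindeberg's replacement method. Replacing one band at a time makes the conditional sampling efficient.

**Lemma 2 (Properties of the sampler).** *Suppose that $\|Q_{m,i}\|_F\le M^{-1/2}$ and $\sum_m\Sigma_m\preceq I/2$. Algorithm 2 has a polynomial-time implementation, not depending on $\theta$, with the following property. If $\|\theta\|_1\le\sqrt d$ and $S_0\sim\mathcal N(\theta,I)$, then the law of $(r_1,\dots,r_M)$ is within $C\sqrt{d^3/M}$ of $\bigotimes_mP_{m,\theta}$ in TV.*

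The proof is in Appendix C.

### C. The Reduction

Split each $I_k$ into equal *cells* of length between $M^{-1/4}/B$ and $2M^{-1/4}/B$. Let $c_k$ be the centre of the cell containing $\tau_k$. Let $n$ be a multiple of $K$ in $[M^{1/7},2M^{1/7}]$, and put $d=\binom n2$.

Each vertex of the graph becomes a candidate path, and each edge becomes the interference between two candidates. The carriers make these interference terms nearly orthogonal, although the candidates for one path look almost identical within a band.

> **Algorithm 3: From a graph to multiband measurements**
>
> 1. For each $k$, draw a uniform cell of $I_k$, with centre $c_k$. Give each vertex $v$ of part $k$ an independent label $u_v=(\tau_v,\beta_v)$, with $\tau_v$ uniform in that cell and $\beta_v$ uniform.
> 2. Convert the edge indicators into $S_0\in\mathbb R^d$ as in Appendix D. A random indicator becomes $\mathcal N(0,1)$, and a clique edge becomes approximately $\mathcal N(4\mu,1)$.
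> 3. Run Algorithm 2 with $Q_{m,\{v,v'\}}=\frac14\big(\Phi_m(u_v,u_{v'})+\Phi_m(u_{v'},u_v)\big)$.
> 4. Add to each $r_m$ an independent $\mathcal{CN}(0,\mu\sum_k\Phi_m(c_k))$ vector.
>
> **Output:** $(r_m)_m$ and $(c_k)_k$.

**Theorem 3 (Main reduction).** *Let Assumption 1 hold, let $0<p\le1/2$, and suppose that*

$$\mu^2\le\ln M,\qquad24\mu\big(\mu+\sqrt{\ln K}\big)\le\ln(1/p). \tag{6}$$

*Then Algorithm 3 runs in polynomial time. Up to $o(1)$ in TV, it maps*

- *$G(n,p)$ to the joint law of the data and the cell centres under the coarse model (2);*
- *the partitioned planted graph to their joint law under the refined model (1).*

*For a single cluster, the same holds for the ordinary planted graph, with the whole interval used as the only cell.*

The proof is in Appendix D. Assumption 2 is not needed.

### D. The Computational Threshold

**Corollary 4.** *Let Assumption 1 hold. Assume either H1 and $\mu^2\le10^{-4}/\ln K$, or H2 and $\mu^2=o(\ln M)$.*

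1. *Every polynomial-time test between (1) and (2) has advantage $o(1)$, even if it is given the cell centres.*
2. *Put $\omega=\min\{\Delta,1/(B\ln M)\}$. For every polynomial-time estimator and every fixed $\eta>0$,*
$$\mathbb P\big(|\hat t-(\tau_k-\tau_l)|\le\eta\omega\big)\le4\eta+o(1).$$
*In particular, the lock rate is $o(1)$ under Assumption 2.*

*For a single cluster and $\mu^2\le10^{-4}/\ln K$, statement 1 without the cell centres follows from H0 alone.*

The proof is in Appendix E. Statement 2 says that the error stays at the scale of the prior interval or of the single-band resolution, up to a logarithm. Table II collects the results.

**Table II. The refined stage under Assumptions 1 and 2.**

| Range of $\mu^2=Ms^2/L$ | Lock rate $0.9$ |
|---|---|
| at most $c_1(\ln M)/K$ | impossible |
| from $C_1(\ln M)/K$ to $10^{-4}/\ln K$ | possible, but not in polynomial time under H1 |
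| at least $C_1(\ln M)/K$, and $o(\ln M)$ | possible, but not in polynomial time under H2 |
| at least $\eta\ln M$, for any fixed $\eta>0$ | possible in polynomial time |

The second row is nonempty once $K/\ln K\ge C\ln M$. The last row uses Theorem 1 with a constant group size.

**Remark 5.** The reduction also transfers quantitative lower bounds. Suppose the partitioned problem requires time $n^{\Omega(\ln n/\ln(1/p))}$, the cost of searching for the smallest clique that is unlikely in $G(n,p)$. For $\ln K\le\mu^2=o(\ln M)$, take $\ln(1/p)=48\mu^2$. Under Assumptions 1 and 2, locking then requires time $M^{\Omega(\ln M/\mu^2)}$. This matches the exponent of Algorithm 1 up to a constant wherever Theorem 1 applies.

## V. Conclusions

Under the partitioned planted clique hypothesis, uncalibrated multiband data can contain the band gap gain while no efficient algorithm can tell them from data that contain none. This remains true when correct coarse intervals are supplied, and it applies to every polynomial-time refined stage, including variational and particle methods.

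The results concern many bands and weak paths of equal power. They do not apply to the two-band, high-SNR simulations of [1], or to channels with a dominant path that can serve as a phase reference. The exponent $1/16$ has not been optimized. We leave open whether H0 suffices for resolved paths.

## Appendix

Whenever $\mu^2=O(\ln M)$, Assumption 1 gives

$$K^4s^2=\frac{K^4\mu^2L}{M}\to0,\qquad\frac{MK^8s^4}{L}=\frac{K^8\mu^4L}{M}\to0. \tag{7}$$

In particular, the noiseless part of $r_m$ has norm at most $K\sqrt s\le1$ for large $M$.

### A. A Comparison Lemma

Call a law on $\mathbb C^N$ *physical* if it is the law of $r_m$ under (1) or (2), with at most $K$ paths and fixed path parameters.

**Lemma 6.** *Let Assumption 1 hold with $\mu^2=O(\ln M)$. Let $P$ be physical with covariance $I+R$. Let $P'$ have covariance $I+R'$ and be either physical or equal to $\mathcal{CN}(0,I+R')$ with $\|R'\|_F\le2\mu K^2/\sqrt M$. Then, uniformly,*

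$$D_{KL}(P'\|P)\le C\|R-R'\|_F^2+o(1/M).$$

*Proof.* Put $x_R(r)=r^HRr-\operatorname{tr}R$. In $L^2(P_0)$ it has mean zero and norm $\|R\|_F$. If a centred law has density $q$ relative to $P_0$ and covariance $I+R$, then $\mathbb E_0[qx_R]=\|R\|_F^2$. Hence

$$\|q-1-x_R\|_{L^2}^2=\mathbb E_0q^2-1-\|R\|_F^2. \tag{8}$$

We show that (8) is $o(1/M)$ in both cases.

For the Gaussian law, $\mathbb E_0q^2=\det(I-R^2)^{-1}\le(1-\|R\|_F^2)^{-1}$. So (8) is at most $2\|R\|_F^4$, which is $o(1/M)$ by (7).

For a physical law, write $r_m=z+w_m$ and let $z'$ be an independent copy of $z$. The law of $z$ is invariant under a global phase, so

$$\mathbb E_0q^2=\mathbb E\,e^{2\operatorname{Re}z^Hz'}=\sum_{i\ge0}\frac{\mathbb E|z^Hz'|^{2i}}{(i!)^2}.$$

The term $i=1$ equals $\|R\|_F^2$. Moreover,

$$|z^Hz'|\le s\sum_{k,l}|D(\tau_k-\tau_l+\delta-\delta')|\le1,$$

and each summand satisfies $\mathbb E|D|^4\le\mathbb E|D|^2\le1/L$. By Minkowski's inequality, (8) is at most $\mathbb E|z^Hz'|^4\le K^8s^4/L=o(1/M)$.

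Finally, Jensen's inequality shows that the density of $P$ satisfies

$$q(r)=\mathbb E\,e^{2\operatorname{Re}z^Hr-|z|^2}\ge e^{-1}.$$

With $q'$ the density of $P'$, we get $D_{KL}(P'\|P)\le\mathbb E_0[(q'-q)^2/q]\le e\|q'-q\|_{L^2}^2$. The triangle inequality completes the proof. ∎

Bands are independent given the path parameters. For two product laws whose factors are as in Lemma 6, summing over $m$ gives

$$D_{KL}\le C\|\mathbb EY-\mathbb E'Y\|^2+o(1). \tag{9}$$

### B. Proof of Theorem 1

In parts 1 and 3, adding independent noise and rescaling lowers $s$. We may therefore assume $\mu^2=C_1(\ln M)/g$, with $g=K$ in part 3. Condition on the path parameters.

*Concentration.* For Hermitian $W_m$, the centred variable $r_m^HW_mr_m$ has sub-exponential norm at most $C\|W_m\|_F$. Indeed, it is the sum of a centred Gaussian quadratic form, a conditionally Gaussian cross term of variance at most $2\|W_m\|_F^2$, and a term bounded by $2\|W_m\|_F$. Bernstein's inequality for independent sub-exponential variables [15, Thm. 2.8.1] gives

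$$|\langle W,Y-\mathbb EY\rangle|\le C\big(\|W\|\sqrt x+x\max_m\|W_m\|_F\big)$$

with probability at least $1-2e^{-x}$. There are $M^{O(g)}$ candidates, and $\|W_m(u')\|_F\le g^2/\sqrt M$. Take $x=Cg\ln M$. With probability $1-o(1)$, all candidates with $\|W(u')\|\le2g$ satisfy

$$|\langle W(u'),Y-\mathbb EY\rangle|\le Cg^{3/2}\sqrt{\ln M}\le10^{-3}\mu g(g-1), \tag{10}$$

provided $C_1$ is large.

*Part 1.* By (4) and Assumption 2, for any parameters in the intervals,

$$\sum_{(k',l')\ne(k,l)}|\langle\Phi(u'_k,u'_l),\Phi(u_{k'},u_{l'})\rangle|\le1.001^2-1<0.003. \tag{11}$$

The sum includes the terms $k'=l'$. Thus $\|W(u')\|\le2g$ for every candidate.

Measure scores in units of $\mu g(g-1)$. By (5) and (11), the rounded truth has mean score at least $0.996$. If a candidate misses $\tau_k-\tau_l$ by more than $\varrho$, then (4) gives $|\langle\Phi(u'_k,u'_l),\Phi(u_k,u_l)\rangle|\le1/2$. So a candidate that misses at least $5\%$ of the pairs has mean score at most $1-0.025+0.003=0.978$. By (10), it is not the maximizer.

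Given $\mathcal G$, the requested pair is uniform in $\mathcal G$. The lock rate is therefore at least $0.95-o(1)$.

*Part 2.* Fix $k,l$. Compare (1) with the experiment in which the parameters are drawn as before but path $k$ is deleted from the signal. The two means in (5) differ by $\mu$ times a sum of $2K-1$ atoms. By (9) and (11), the divergence between the joint laws of parameters and data is at most $CK\mu^2+o(1)$.

In the second experiment, $\tau_k$ is independent of the data and of $\tau_l$. Locking then has probability at most $2\varrho/\Delta\le2M^{-3/10}$. By data processing, the true locking probability $\pi$ satisfies

$$\pi\ln(M^{3/10}/2)\le CK\mu^2+\ln2+o(1).$$

For small $c_1$, this gives $\pi\le0.1$.

*Part 3.* Let $\bar\tau$ be the centre of the common interval. Declare (1) if some candidate has

$$\|W(u')\|\le2K\quad\text{and}\quad\langle W(u'),Y-\mu K\Phi(\bar\tau)\rangle\ge\mu K^2/2.$$

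By (3), $\|\sum_k\Phi(\tau_k)-K\Phi(\bar\tau)\|=o(K)$. Under (2), all these statistics therefore have mean $o(\mu K^2)$.

Under (1), apply the Gram bound (13) below to the $K$ true paths. It gives $\|W(u)\|^2=(1+o(1))K^2$ with probability $1-o(1)$. The rounded truth is then admissible and has mean $(1+o(1))\mu K^2$. Inequality (10), which holds under both models, finishes the proof. ∎

### C. Proof of Lemma 2

Put $h=\sqrt{d/M}$. We may assume that $dh=\sqrt{d^3/M}$ is below a small constant, since the claim is otherwise trivial. Note that $I/2\preceq V_m\preceq I$ and $\|Q_m(\theta)\|_F\le h$.

*Step 1: Moments.* Let $Q$ be Hermitian with $\|Q\|_F\le1/2$, and put $\Gamma=(I-Q)^{-1}$. Then $\|\Gamma-I\|_F\le2\|Q\|_F$ and $\|\Gamma-I-Q\|_F\le2\|Q\|_F^2$. For $r\sim\mathcal{CN}(0,\Gamma)$ and $X=x_m(r)$,

$$\mathbb EX_i=\operatorname{tr}\big(Q_{m,i}(\Gamma-I)\big),\qquad\operatorname{Cov}(X_i,X_{i'})=\operatorname{tr}(Q_{m,i}\Gamma Q_{m,i'}\Gamma). \tag{12}$$

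Each $X_i$ is a quadratic polynomial in Gaussian variables with second moment $O(1/M)$, so its fourth moment is $O(1/M^2)$. Hence $\mathbb E|X|^4\le Ch^4$.

*Step 2: Sufficiency.* Let $r\sim P_{m,\theta}$ and $S\sim\mathcal N(V_m\theta,V_m)$ be independent, and put $S'=S+x_m(r)$. Relative to $\theta=0$, the joint density of $(r,S)$ is proportional to $\exp(\theta^TS')$. The conditional law of $(r,S)$ given $S'$ is therefore independent of $\theta$. At $\theta=0$, it is the law used in iteration $m$.

Thus iteration $m$ maps the law of $S'$ exactly to $P_{m,\theta}\otimes\mathcal N(V_m\theta,V_m)$.

*Step 3: Replacement.* Let $X=x_m(r)$, and let $Z\sim\mathcal N(\Sigma_m\theta,\Sigma_m)$ be independent of $S$. Then $S+Z\sim\mathcal N(V_{m-1}\theta,V_{m-1})$. We compare $S+X$ with $S+Z$.

Because $V_m\succeq I/2$, the density $\varphi_m$ satisfies

$$\|y^T\nabla\varphi_m\|_{L^1}\le C|y|,\quad\|\operatorname{tr}(H\nabla^2\varphi_m)\|_{L^1}\le C\|H\|_F,\quad\|(y^T\nabla)^3\varphi_m\|_{L^1}\le C|y|^3$$

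for vectors $y$ and symmetric matrices $H$. These bounds are dimension-free. They follow by whitening and bounding the $L^1$ norms of the resulting Hermite polynomials by their $L^2$ norms. Taylor's formula gives

$$\mathrm{TV}(S+X,S+Z)\le C\big(|\mathbb EX-\mathbb EZ|+\|\mathbb EXX^T-\mathbb EZZ^T\|_F+\mathbb E|X|^3+\mathbb E|Z|^3\big).$$

Apply (12) with $Q=Q_m(\theta)$, noting that $\mathbb EZ_i=\operatorname{tr}(Q_{m,i}Q)$.

- The means differ by at most $2h^2/\sqrt M$ per coordinate, hence by at most $2h^3$ in norm. Each mean has norm $O(h^2)$.
- The covariances differ by $O(h/M)$ per entry, hence by $O(h^3)$ in Frobenius norm.
- Both third moments are $O(h^3)$, by Step 1 and $\operatorname{tr}\Sigma_m\le h^2$.

The TV distance is therefore $O(h^3)$.

*Step 4: Implementation.* Abort if $|S_{m-1}|>1/(4h)$. Otherwise put $\lambda=V_m^{-1}S_{m-1}$, so that $\|Q_m(\lambda)\|_F\le h|\lambda|\le1/2$. The required law is proportional to

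$$\exp\big(-\tfrac12x_m(r)^TV_m^{-1}x_m(r)\big)\,P_{m,\lambda}(dr).$$

Draw from the Gaussian law $P_{m,\lambda}$ and accept with probability equal to the exponential factor. By Step 1, the rejection probability is at most $\mathbb E|x_m|^2=O(h^2)$. Abort after two rejections, which has probability $O(h^4)$.

If $S_{m-1}\sim\mathcal N(V_{m-1}\theta,V_{m-1})$, then $\mathbb E|S_{m-1}|^6\le Cd^3$. The first abort then has probability at most $Cd^3h^6\le Ch^3$.

*Step 5: Induction.* By Steps 2–4, the implemented iteration maps $\mathcal N(V_{m-1}\theta,V_{m-1})$ to within $Ch^3$ of $P_{m,\theta}\otimes\mathcal N(V_m\theta,V_m)$. It does not use the earlier bands, and a Markov kernel cannot increase TV. By induction, $(r_1,\dots,r_m,S_m)$ is within $Cmh^3$ of

$$P_{1,\theta}\otimes\dots\otimes P_{m,\theta}\otimes\mathcal N(V_m\theta,V_m).$$

At $m=M$, the error is $CMh^3=C\sqrt{d^3/M}$. ∎

### D. Proof of Theorem 3

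Write the cell length as $\varepsilon/B$. In both cases of the theorem, $M^{-1/4}\le\varepsilon\le M^{-1/10}$ for large $M$.

*Step 1: The atoms are nearly orthonormal.* Condition on the cells. Take distinct ordered pairs $(v_1,v_2)$ and $(v_3,v_4)$, with $v_1\ne v_2$ and $v_3\ne v_4$. In

$$t=\tau_{v_1}-\tau_{v_2}-\tau_{v_3}+\tau_{v_4},$$

some delay has a nonzero integer coefficient. Averaging over that delay and using $|f_m-f_{m'}|\ge B|m-m'|$ gives

$$\mathbb E|A(t)|^2\le\frac1M+\frac1{M^2}\sum_{m\ne m'}\frac1{\pi\varepsilon|m-m'|}\le\frac{C\ln M}{M\varepsilon}.$$

By (3) and (4), the Gram matrix $\mathsf G$ of the atoms $\Phi(u_v,u_{v'})$, $v\ne v'$, satisfies

$$\mathbb E\|\mathsf G-I\|_F^2\le Cn^4M^{-3/4}\ln M=o(1). \tag{13}$$

Thus $\mathsf G\preceq2I$ with probability $1-o(1)$, and the reduction aborts otherwise. On this event, for every $y\in\mathbb R^d$,

$$y^T\Big(\sum_m\Sigma_m\Big)y=\Big\|\sum_ey_eQ_e\Big\|^2\le2\cdot\frac{2|y|^2}{16}=\frac{|y|^2}4,$$

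where $Q_e=(Q_{m,e})_m$. Also $\|Q_{m,e}\|_F\le M^{-1/2}$, so Lemma 2 applies.

*Step 2: Edges become Gaussian.* We use a rejection kernel of the kind developed in [9], [10]. Let $\gamma=4\mu$. Condition $\mathcal N(\gamma,1)$ on $x\le\gamma+3\sqrt{\ln K}$, an event of probability at least $1-K^{-4}$. Let $q$ be the density of the conditioned law relative to $\mathcal N(0,1)$. By (6),

$$pq\le\frac{p\exp(\gamma^2/2+3\gamma\sqrt{\ln K})}{1-K^{-4}}\le\frac{\sqrt p}{1-K^{-4}}\le\frac34 .$$

For a present edge, draw from relative density $q$. For an absent edge, draw from relative density $(1-pq)/(1-p)$. Both draws can be made by rejection with acceptance probability at least $1/4$. Capping them at $M$ trials costs $o(1)$ in total.

A Bernoulli$(p)$ indicator is mapped exactly to $\mathcal N(0,1)$. A clique edge is mapped to within $K^{-4}$ of $\mathcal N(\gamma,1)$. Given the clique, $S_0$ is therefore within $o(1)$ of $\mathcal N(\theta,I)$, where $\theta_e=4\mu$ on clique edges and $\theta_e=0$ elsewhere. For the unplanted graph, $\theta=0$. In both cases $\|\theta\|_1\le2\mu K^2\le\sqrt d$ for large $M$.

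*Step 3: The planted case.* Condition on the clique and on labels with $\mathsf G\preceq2I$. Write $u_1,\dots,u_K$ for the labels of the clique vertices. Then

$$Q_m(\theta)=\mu\sum_{k\ne l}\Phi_m(u_k,u_l),\qquad\|Q_m(\theta)\|_F\le\mu K(K-1)/\sqrt M.$$

Since $\sqrt{d^3/M}=O(M^{-1/14})$, Lemma 2 shows that the output is within $o(1)$ of $\bigotimes_m\mathcal{CN}(0,I+R'_m)$, where

$$R'_m=Q_m(\theta)+\mu\sum_k\Phi_m(c_k)+Q_m(\theta)^2\big(I-Q_m(\theta)\big)^{-1}.$$

In particular, $\|R'_m\|_F\le2\mu K^2/\sqrt M$. Let $R=\mu\sum_{k,l}\Phi(u_k,u_l)$ be the mean (5) of the refined model with these parameters. By (3) and Assumption 1,

$$\|R'-R\|\le C\mu K\varepsilon+\frac{2\mu^2K^4}{\sqrt M}=o(1).$$

By (9) and Pinsker's inequality, the output is within $o(1)$ of the law (1) with parameters $u_1,\dots,u_K$, uniformly in the conditioning.

The labels are independent of the graph. Hence the cells and the clique's labels have exactly the prior law of Section II. Averaging over them, and adding the failure probability from Step 1, proves the planted case. For a single cluster all labels are identically distributed, so this argument does not use the partition.

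*Step 4: The unplanted case.* Here $\theta=0$ and $R'_m=\mu\sum_k\Phi_m(c_k)$. For any delays in the chosen cells, the mean (5) of the coarse model differs from $R'$ by at most $C\mu K\varepsilon=o(1)$ in norm. Apply (9) and Pinsker's inequality, then average over those delays and the cells. ∎

### E. Proof of Corollary 4

If $\mu^2\le10^{-4}/\ln K$, then (6) holds with $p=1/2$. If $\mu^2=o(\ln M)$, it holds with

$$\ln(1/p)=\max\big\{\ln2,\ 24\mu(\mu+\sqrt{\ln K})\big\}=o(\ln n).$$

Also $K\le n^{7/16}$ and $M\le n^7$. Composing a test with Algorithm 3 proves statement 1 and its single-cluster version.

For statement 2, first consider the coarse model. Split $I_k$ into equal pieces of length between $\omega/2$ and $\omega$. Condition on the other delays and on the piece containing $\tau_k$. By (3) and (9), moving $\tau_k$ to the centre of its piece changes the law of the data by a divergence of at most $C\mu^2(B\omega)^2+o(1)=o(1)$. Since $\tau_k$ is uniform on the piece, every estimator satisfies

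$$\mathbb P_{(2)}\big(|\hat t-(\tau_k-\tau_l)|\le x\big)\le4x/\omega+o(1) \tag{14}$$

uniformly in $x$.

Now take a polynomial-time estimator. Run it without showing it the cell centres, and accept if

$$|\hat t-(c_k-c_l)|\le\eta\omega+\varepsilon/B,$$

where $\varepsilon\le2M^{-1/4}$. Under (1), this test accepts whenever the estimation error is at most $\eta\omega$. Under (2), acceptance implies an error of at most $\eta\omega+2\varepsilon/B$. Since $B\omega\ge M^{-1/5}$ for large $M$, we have $\varepsilon/B=o(\omega)$, and (14) bounds the acceptance probability under (2) by $4\eta+o(1)$. Statement 1 transfers this bound to (1).

Finally, Assumption 2 gives $\varrho=o(\omega)$, so the lock rate is $o(1)$. ∎
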